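\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\set}[1]{\mathcal{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\title[A Short Proof of the Morrow--Skerlos Theorem]{A Short Proof of the Morrow--Skerlos Existence Theorem for Equilibrium Prices Under Logit Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article gives a short proof of Morrow \& Skerlos's theorem that multi-product firms facing Logit demand have Bertrand-Nash equilibrium prices, and that all equilibrium markups are positive. Their hypotheses suffice: an outside good, a curvature condition and a tail condition on utility, and smooth convex total costs. The proof takes exponentiated utilities, rather than prices, as the firms' strategies. The game is unchanged, but profits become strictly quasi-concave and Brouwer's theorem applies to the best responses. The argument covers constant unit costs, convex total costs, and a finite limit on purchasing power lying above marginal costs. With constant unit costs, Nocke \& Schutz's potential function gives a proof of similar length. An example shows that with convex costs no such function need exist.
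\end{abstract}

\maketitle

\section{Introduction}

Price competition under Logit demand is a standard model of differentiated product markets, and its applications presume that equilibrium prices exist. Morrow \& Skerlos \cite{MS} proved that they do, for asymmetric multi-product firms with convex total costs, when there is an outside good and utility satisfies a curvature condition and a tail condition. They establish this in three stages: constant unit costs, convex total costs, and finite purchasing power \cite[Theorems 4.1, 5.1, 6.1]{MS}. This article proves all three statements with one change of variables.

For single-product firms, existence was obtained earlier from the quasi-concavity of profits by Caplin \& Nalebuff \cite{CN} and, with convex costs, by Gallego et al.\ \cite{GHKP}. Hanson \& Martin \cite{HM} showed that a multi-product firm's Logit profit need not be quasi-concave in its prices. Morrow \& Skerlos therefore use index theory, as do Konovalov \& S\'andor \cite{KS} for linear utility. They solve the first-order conditions, compute the Hessian of profits at a solution, and apply the Poincar\'e-Hopf theorem to show that each firm has only one stationary point. Convex costs then call for Kellogg's uniqueness theorem and an eigenvalue analysis. Finite purchasing power calls for a variational inequality and a smooth extension of the first-order conditions.

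Quasi-concavity, however, depends on how strategies are labeled, and equilibrium does not. Let each firm choose the \emph{attractions} (exponentiated utilities) of its products. Its profit is then a strictly concave function divided by a positive affine one. Best responses are consequently unique, and the classical argument of Debreu \cite{Debreu}, Fan \cite{Fan}, and Glicksberg \cite{Glicksberg} applies. Beyond elementary analysis, only Brouwer's theorem is used.

The ingredients have precedents. Dong, Kouvelis \& Tian \cite{DKT} and Li \& Huh \cite{LH} show that profit under linear-in-price Logit is concave in market shares, and Keller, Levi \& Perakis \cite{KLP} give a convex formulation for a single seller under general attraction demand. The concavity used here is of the same kind. Shares cannot serve as strategies in the pricing game, because they depend on competitors' prices, but attractions can. Szidarovszky \& Okuguchi \cite{SO} make the analogous substitution in rent-seeking contests. Clearing the denominator of a ratio at its optimal value is Dinkelbach's device \cite{Dinkelbach}. The derivative computed in Lemma \ref{LEM:Revenue} appears in \cite[Section 4.1]{MS}, where it is used to invert the first-order conditions. The contribution of this article is to combine these ideas into a proof of the whole theorem.

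The closest later work is that of Nocke \& Schutz, on multi-product firms facing demand with the Independence of Irrelevant Alternatives property. They prove existence by a nested fixed-point argument in \cite{NS18} and by an ordinal potential in \cite{NS25}. The potential is the simplest earlier method I know of, and it carries over to the present model when unit costs are constant. For that case alone the comparison is close. The proof below constructs no potential and reads both existence and the price bounds from one formula, but the potential argument is about as short and needs neither Brouwer's theorem nor the curvature condition. The clear gain is for the full theorem. With convex costs a potential need not exist, even for linear utility, and I know of no earlier proof other than the original one.

Section \ref{SEC:Framework} states the model and Section \ref{SEC:Attractions} makes the change of variables. Section \ref{SEC:Constant} treats constant unit costs, and Section \ref{SEC:Convex} treats convex costs and finite purchasing power together. Appendix \ref{APP:Potential}, which the proofs do not use, justifies the statements above about potentials.

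\section{Bertrand Competition Under Logit Demand}
\label{SEC:Framework}

This section collects the hypotheses. Each is implied by the hypotheses of the corresponding theorem in \cite{MS}. Throughout, $D$ denotes differentiation and vector inequalities hold componentwise.

\subsection{Utilities and Choice Probabilities}

There are $J$ products. Product $j$ has a price $p_j \in [0,\varsigma]$, where $\varsigma \in (0,\infty]$ is the limit on purchasing power, and a systematic utility $u_j(p_j)$. The outside good has utility $\vartheta$.

\begin{assumption}
\label{ASS:Utility}
The number $\vartheta$ is finite, and the following hold for every $j$.
\begin{itemize}
\item[(a)] $u_j : [0,\varsigma) \to \R$ is continuous and strictly decreasing, and $u_j(p) \to -\infty$ as $p \uparrow \varsigma$. Set $u_j(\varsigma) = -\infty$.
\item[(b)] On $(0,\varsigma)$, $u_j$ is twice differentiable and the ratio $\omega_j = D^2u_j/(Du_j)^2$ is defined and less than $1$.
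\item[(c)] If $\varsigma = \infty$, there is an $r_j > 1$ such that $(Du_j)(p) \leq -r_j/p$ for all large $p$.
\end{itemize}
\end{assumption}

In the terminology of \cite{MS}, the curvature condition (b) says that utility has \emph{sub-quadratic second derivatives}, and the tail condition (c) that it \emph{eventually decreases sufficiently quickly}. There $u_j$ is written as $w_j + v_j$ with $v_j$ constant. The choice probabilities are
\begin{equation*}
P_j(\vec{p}) = \frac{e^{u_j(p_j)}}{e^{\vartheta} + \sum_{k=1}^J e^{u_k(p_k)}}.
\end{equation*}

\subsection{Firms, Costs, and Equilibrium}

The products are partitioned into nonempty sets $\set{J}_1,\dotsc,\set{J}_F$, one for each firm. Subscripts $f$ and $-f$ on a vector select the coordinates inside and outside $\set{J}_f$.

\begin{assumption}
\label{ASS:Costs}
The total cost $C_j : [0,1) \to \R$ of each product is convex and differentiable, and $(DC_j)(0) < \varsigma$.
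\end{assumption}

Unit costs are \emph{constant} if $C_j(P) = c_jP$ with $c_j \geq 0$. Firm $f$ earns
\begin{equation*}
\hat{\pi}_f(\vec{p}) = \sum_{j \in \set{J}_f} \Big( p_jP_j(\vec{p}) - C_j(P_j(\vec{p})) \Big),
\end{equation*}
where a product with an infinite price brings in no revenue. Lemma \ref{LEM:Revenue} shows that this convention agrees with taking limits.

\begin{definition}
Prices $\vec{p} \in [0,\varsigma]^J$ are an {\bfseries equilibrium} if each $\vec{p}_f$ is a best response, that is, a global maximizer of $\hat{\pi}_f(\cdot,\vec{p}_{-f})$.
\end{definition}

\section{Attractions as Strategies}
\label{SEC:Attractions}

This section relabels the firms' strategies. Assumptions \ref{ASS:Utility} and \ref{ASS:Costs} hold throughout.

\subsection{The Change of Variables}

The attraction $a_j(p) = e^{u_j(p)-\vartheta}$ is a decreasing homeomorphism from $[0,\varsigma]$ onto $[0,a_j(0)]$. Choosing $p_j$ is thus the same as choosing $x_j = a_j(p_j)$, and the game may be played on the compact box $\set{X} = \prod_j [0,a_j(0)]$. Define
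\begin{equation*}
H(\vec{x}) = 1 + \sum_{k=1}^J x_k,
\qquad
R_j(y) = y\,a_j^{-1}(y) \;\text{ for } y > 0,
\qquad
R_j(0) = 0.
\end{equation*}
Then $P_j = x_j/H$, and profits become
\begin{equation}
\label{EQN:Profit}
\pi_f(\vec{x}) = \sum_{j \in \set{J}_f} \left( \frac{R_j(x_j)}{H(\vec{x})} - C_j\Big( \frac{x_j}{H(\vec{x})} \Big) \right).
\end{equation}

\begin{lemma}
\label{LEM:Revenue}
Each $R_j$ is continuous and strictly concave on $[0,a_j(0)]$. In particular, each $\pi_f$ is continuous on $\set{X}$.
\end{lemma}

\begin{proof}
Continuity is in question only at $0$, where it requires $p\,a_j(p) \to 0$ as $p \uparrow \varsigma$. This is clear if $\varsigma < \infty$. Otherwise, integrating (c) gives $a_j(p) = O(p^{-r_j})$ with $r_j > 1$.

At an interior point $y = a_j(p)$, the relation $Da_j = a_j\,Du_j$ gives
\begin{equation*}
(DR_j)(y) = p + \frac{1}{(Du_j)(p)}.
\end{equation*}
The right side has derivative $1 - \omega_j(p) > 0$ with respect to $p$, and $p$ falls as $y$ rises. Hence $DR_j$ is strictly decreasing.
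\end{proof}

\subsection{Best Responses}

For $\mu \in \R$, clear the denominator by setting
\begin{equation*}
G_f^\mu(\vec{x}) = H(\vec{x}) \big( \pi_f(\vec{x}) - \mu \big).
\end{equation*}

\begin{lemma}
\label{LEM:Criterion}
(i) Fix $\vec{x}_{-f}$ and let $\mu = \max \pi_f(\cdot,\vec{x}_{-f})$. The best responses of firm $f$ are exactly the maximizers of $G_f^\mu(\cdot,\vec{x}_{-f})$. (ii) If every $G_f^\mu$ is strictly concave in $\vec{x}_f$, then an equilibrium exists.
\end{lemma}

\begin{proof}
(i): Since $H > 0$, the function $G_f^\mu(\cdot,\vec{x}_{-f})$ is zero at best responses and negative elsewhere.

(ii): By (i), best responses are unique, so together they define a map $\set{X} \to \set{X}$. Its graph is closed because profits are continuous. As $\set{X}$ is compact, the map is continuous. By Brouwer's theorem, a continuous map of a compact box into itself has a fixed point, and a fixed point here is an equilibrium.
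\end{proof}

\section{Equilibrium Prices with Constant Unit Costs}
\label{SEC:Constant}

This section proves \cite[Theorem 4.1]{MS}.

\begin{theorem}
\label{THM:Constant}
Let Assumption \ref{ASS:Utility} hold with $\varsigma = \infty$, and let unit costs be constant. Then an equilibrium exists, and every equilibrium has $\vec{c} < \vec{p} < \boldsymbol{\infty}$.
\end{theorem}

\begin{proof}
By Eqn.\ (\ref{EQN:Profit}),
\begin{equation}
\label{EQN:Separable}
G_f^\mu(\vec{x}) = \sum_{j \in \set{J}_f} \Big[ R_j(x_j) - (c_j+\mu)x_j \Big] - \mu \Big( 1 + \sum_{k \notin \set{J}_f} x_k \Big).
\end{equation}
This is strictly concave in $\vec{x}_f$ by Lemma \ref{LEM:Revenue}, so Lemma \ref{LEM:Criterion}(ii) gives an equilibrium.

At any equilibrium $\vec{x}$, put $\mu = \pi_f(\vec{x})$. Then $\mu \geq 0$, since $\vec{x}_f = \vec{0}$ earns zero. By Lemma \ref{LEM:Criterion}(i), each $x_j$ with $j \in \set{J}_f$ maximizes its own bracket in Eqn.\ (\ref{EQN:Separable}). As a function of the price $p$, that bracket equals $a_j(p)(p - c_j - \mu)$ for finite $p$ and $0$ for $p = \infty$. It is positive exactly when $c_j + \mu < p < \infty$, so $p_j$ lies in this range.
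\end{proof}

\section{Convex Costs and Finite Purchasing Power}
\label{SEC:Convex}

This section proves the following statement, which contains \cite[Theorems 5.1 and 6.1]{MS} as well as Theorem \ref{THM:Constant}.

\begin{theorem}
\label{THM:Convex}
Under Assumptions \ref{ASS:Utility} and \ref{ASS:Costs}, an equilibrium exists. Every equilibrium has $p_j > (DC_j)(P_j(\vec{p}))$ and $p_j < \infty$ for all $j$.
\end{theorem}

When $\varsigma < \infty$, some prices may equal $\varsigma$. In that case \cite{MS} imposes further conditions on the derivatives of utility as $p \uparrow \varsigma$ and on the second derivative of cost at zero. They are not needed here.

\subsection{Existence of Equilibrium}

Now
\begin{equation*}
G_f^\mu(\vec{x}) = \sum_{j \in \set{J}_f} \Big[ R_j(x_j) - H\,C_j(x_j/H) \Big] - \mu H,
\end{equation*}
where $H = H(\vec{x})$ is affine. A differentiable convex function is the maximum of its tangent lines, so
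\begin{equation*}
H\,C_j(x_j/H) = \max_{Q \in [0,1)} \Big\{ H\,C_j(Q) + (DC_j)(Q)\,(x_j - QH) \Big\}.
\end{equation*}
This is a maximum of affine functions of $\vec{x}$, hence convex. By Lemma \ref{LEM:Revenue}, $G_f^\mu$ is again strictly concave in $\vec{x}_f$, and Lemma \ref{LEM:Criterion}(ii) gives an equilibrium.

\subsection{Bounds on Equilibrium Prices}

Fix an equilibrium $\vec{x}$ and a firm $f$, and write
\begin{equation*}
m_j = (DC_j)(P_j),
\qquad
\nu = \frac{1}{H} \sum_{k \in \set{J}_f} \big( R_k(x_k) - m_kx_k \big)
    = \sum_{k \in \set{J}_f,\; x_k > 0} P_k\,(p_k - m_k).
\end{equation*}
Differentiating Eqn.\ (\ref{EQN:Profit}) with respect to $x_j$, for $j \in \set{J}_f$, gives
\begin{equation}
\label{EQN:Derivative}
H\,(D_j\pi_f)(\vec{x}) = (DR_j)(x_j) - m_j - \nu.
\end{equation}
At an endpoint of $[0,a_j(0)]$ this holds for the one-sided derivatives, which exist, possibly with an infinite value, because $R_j$ is concave.

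If $x_j > 0$, lowering $x_j$ is feasible and does not pay, so (\ref{EQN:Derivative}) is nonnegative. Strict concavity and $R_j(0) = 0$ then give
\begin{equation*}
m_j + \nu \leq (DR_j)(x_j) < R_j(x_j)/x_j = p_j.
\end{equation*}
Substituting these inequalities into the definition of $\nu$ yields $\nu \geq \nu \sum_{k \in \set{J}_f} P_k$. The sum is less than one, so $\nu \geq 0$ and therefore $m_j < p_j < \varsigma$.

If $x_j = 0$, then $p_j = \varsigma > (DC_j)(0) = m_j$. Raising $x_j$ does not pay, so (\ref{EQN:Derivative}) is nonpositive and
\begin{equation*}
p_j = \varsigma = \lim_{y \downarrow 0} R_j(y)/y = (DR_j)(0) \leq m_j + \nu < \infty.
\end{equation*}
This completes the proof of Theorem \ref{THM:Convex}. \qed

\section{Conclusions}

Under Morrow \& Skerlos's hypotheses, the multi-product Logit pricing game is a continuous quasi-concave game once attractions are taken as strategies. The outside good and the tail condition supply continuity. The curvature condition and convex costs supply concavity of the numerator of profits. The argument does not address uniqueness of equilibrium. It also relies on all choice probabilities sharing one denominator, which is not the case under Mixed Logit demand.

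\appendix

\section{Inapplicability of Potentials Under Convex Costs}
\label{APP:Potential}

An ordinal potential \cite{MoSh} is, in particular, a function that strictly increases whenever one firm makes a strictly profitable change. With constant unit costs and $\varsigma = \infty$, the idea of Nocke \& Schutz \cite{NS25} applies as follows. Write $\pi_f = N_f(\vec{x}_f)/H(\vec{x})$ and maximize the continuous function
\begin{equation*}
W(\vec{x}) = \frac{1}{H(\vec{x})} \prod_{g=1}^F \max\{N_g(\vec{x}_g),0\}
\end{equation*}
over $\set{X}$. The maximum is positive. Where $W$ is positive it equals $\pi_f \prod_{g \neq f} N_g$, so a profitable change by firm $f$ would increase it. A maximizer is therefore an equilibrium. The bounds on all equilibria need a separate argument, such as the one in Section \ref{SEC:Constant}. The next lemma shows that a single quadratic cost can rule out every ordinal potential.

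\begin{lemma}
There is a two-firm market satisfying the hypotheses of \cite[Theorem 5.1]{MS}, with utility linear in price, in which four strictly profitable unilateral changes form a cycle. Along the cycle, profits are positive and all prices are finite and above marginal cost. Hence the game has no ordinal potential, even when restricted to such prices.
\end{lemma}

\begin{proof}
Let $\varsigma = \infty$, $\set{J}_1 = \{1,2\}$, $\set{J}_2 = \{3\}$, and
\begin{gather*}
a_1(p) = 2^{(25-p)/4}, \qquad a_2(p) = 2^{(16-p)/4}, \qquad a_3(p) = 2^{(12-p)/4}, \\
C_1(P) = P + 24P^2, \qquad C_2(P) = C_3(P) = P.
\end{gather*}
Eqn.\ (\ref{EQN:Profit}) gives the following values.
\begin{center}
\begin{tabular}{ccccc}
\hline
$\vec{p}$ & $\vec{x}$ & $\pi_1$ & $\pi_2$ & Next to move \\ \hline
$(25,\infty,12)$ & $(1,0,1)$ & $16/3$ & $11/3$ & Firm 1 \\
$(\infty,12,12)$ & $(0,2,1)$ & $11/2$ & $11/4$ & Firm 2 \\
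$(\infty,12,8)$  & $(0,2,2)$ & $22/5$ & $14/5$ & Firm 1 \\
$(25,\infty,8)$  & $(1,0,2)$ & $9/2$  & $7/2$  & Firm 2 \\ \hline
\end{tabular}
\end{center}
Pass from each row to the next, and from the last to the first. The moving firm always gains, since $16/3 < 11/2$, $11/4 < 14/5$, $22/5 < 9/2$, and $7/2 < 11/3$. Marginal cost is at most $17$ for product 1 and equals $1$ for the others. By continuity, all the strict inequalities persist when $\infty$ is replaced by a sufficiently large finite price.
\end{proof}

\end{document}
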